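\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\SW}{\#\mathsf{W}[1]}

\title{Algebraic Relations Decide Which Semantics of\\ Probabilistic Circuits Are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic circuit (PC) can describe a distribution through its mass function (PMF), its cumulative distribution function (CDF), its generating function, or any of these after encoding the variables in bits. For binary variables these semantics are interchangeable in polynomial time. We classify the transformations between all polynomial semantics on any finite domain, with no structural assumption on the circuit. A semantics assigns a basis function to each state. We show that one semantics transforms efficiently to another if every homogeneous equation among its basis functions also holds for the other. If a single equation of any degree fails, then no polynomial time transformation exists unless $\FPT=\SW$, and constant-depth circuits unconditionally suffer a superpolynomial increase in size. So do general circuits, given an arithmetic lower bound of a kind that has recently been announced. We then show that a PMF circuit over encoded $k$-valued variables needs $k-1$ bits per variable to support CDF queries, whereas a CDF circuit over a Gray code supports both PMF and CDF queries with $\log_2 k$ bits. Finally we show that the same equations govern the passage from densities to CDFs for continuous, mixed and countably infinite variables.
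\end{abstract}

\section{Introduction}

A tractable probabilistic model must commit to some function that describes the distribution, and it is natural to ask how much this commitment matters. Probabilistic circuits (PCs) make the question precise \citep{darwiche,poon,choi}. A PC is a graph of sums and products. The function it is asked to compute, its \emph{semantics}, may be a probability mass or density function (PMF or PDF), a generating function \citep{zhang}, a characteristic function \citep{yu}, or a cumulative distribution function (CDF) \citep{cdf}. In this paper we determine when a circuit in one semantics can be efficiently transformed to a circuit in another.

For binary variables the choice does not matter. \citet{semantics} and \citet{agarwal} transform mass functions and generating functions to each other, and \citet{cdf} add the CDF. The last paper also treats finite domains, using an encoding with one bit per state, and continuous variables, assuming smoothness and decomposability. It asks what happens for shorter encodings such as those of \citet{cao} and \citet{garg}, for infinite discrete domains, and for mixed distributions. On the negative side, inference from a generating function is $\#\mathsf{P}$-hard for variables with four states \citep{semantics,agarwal}, and some queries are hard already with three \citep{agarwal}. These reductions use the fact that the basis functions $1,x,x^2,\ldots$ are products of one another, which is a quadratic equation among them. They do not apply to bases that satisfy only equations of high degree, and many short encodings are of this kind. (\citet{limits} study the converse question of whether tractable inference implies small circuits.)

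We begin with a classification of all polynomial semantics. We call a homogeneous equation among the basis functions of a semantics a \emph{relation}, and find that a transformation is efficient precisely when the target satisfies every relation of the source. Likewise, a query is tractable precisely when it satisfies every relation. The binary equivalences are the case in which there are no relations at all. The main difficulty is to obtain hardness from an arbitrary equation. We do so by constructing matrices that are affine in each variable, have bounded rank wherever the equation holds, and equal the identity at a prescribed point where it fails. Placed on the edges of a tensor network, they make the network easy to evaluate in one semantics and hard in the other.

Next we consider encodings of $k$-valued variables. We find that a circuit for the encoded PMF supports CDF queries exactly when the codewords are affinely independent. Thus no encoding improves on the Less-Than Encoding of \citet{cdf}, apart from dropping its constant bit. Representing the CDF instead changes the picture: with $\log_2 k$ bits, both kinds of query are tractable exactly when the encoding is a Gray code.

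Finally we consider densities on the real line, including discrete and mixed ones. Here relations among the leaf densities decide whether decomposability can be dispensed with. For unit-variance Gaussian leaves, for instance, small PDF circuits always yield small CDF circuits if the means are affinely independent over $\Q$, and otherwise they do not. Throughout, the negative statements hold in the senses made precise in Theorem~\ref{thm:main}, and all inference is exact.

\section{Background on circuits}\label{sec:background}

We use the circuit model of \citet{cdf}, which imposes no smoothness, decomposability or positivity.

\begin{definition}
A \emph{probabilistic circuit} in variables $x_1,\ldots,x_n$ is a rooted directed acyclic graph of product nodes, sum nodes with real edge weights, and leaves labeled by real functions of a single $x_i$. Its \emph{size} is its number of edges, and its \emph{depth} is the length of its longest path. If each $x_i$ ranges over $\R^b$ and every leaf is a coordinate or a constant, we call it an \emph{arithmetic circuit}.
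\end{definition}

When a circuit is the input or output of an algorithm, its constants are rational and written in binary. Our lower bounds come from the following polynomials. Let $H$ be a connected graph with $J\ge1$ edges and maximum degree at most four, and let $[m]=\{1,\ldots,m\}$. Give each vertex $v$ a table $w_v$ of indeterminates, with one entry for each labeling of the edges at $v$ by elements of $[m]$. The \emph{contraction polynomial} is
\[
Z_{H,m}(w)=\sum_{\sigma\in[m]^{J}}\ \prod_{v}w_v(\sigma|_v),
\]
where $\sigma|_v$ is the restriction of $\sigma$ to the edges at $v$. We use three forms of its hardness.

First, when $H$ is a path with $d$ vertices, $Z_{H,m}$ is an entry of the product of $d$ generic $m\times m$ matrices.

\begin{fact}[\citealp{lst}]\label{fact:lst}
For every $\Delta$ there is a $\delta>0$ such that, for all large $m$ and $d=\lfloor(\log m)/100\rfloor$, arithmetic circuits of depth $\Delta$ over $\C$ computing this entry have size at least $m^{d^\delta}$.
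\end{fact}

Second, when $H$ is the $j\times j$ grid, tables with entries in $\{0,1\}$ can count the $j$-cliques of a graph on $[m]$. Require all edges in a row to carry the same label, and likewise for columns. At a diagonal vertex require the row and column labels to be equal, and at any other vertex require them to be adjacent. Then $Z_{H,m}$ is $j!$ times the number of $j$-cliques. Counting these in time $F(j)\poly(m)$, for a computable $F$, is possible only if $\FPT=\SW$ \citep{flum}. We do not use the exponential time hypothesis, which was recently refuted \citep{eth}.

Third, for circuits of unrestricted depth we use the following statement.

\begin{hypothesis}\label{hyp}
For every $c$ there is a graph $H$ as above such that, for infinitely many $m$, arithmetic circuits over $\C$ computing $Z_{H,m}$ have size greater than $m^c$.
\end{hypothesis}

For any linear code $\mathcal C\subseteq\F_m^d$ with $d\ge2$, the polynomial $\sum_{a\in\mathcal C}\prod_j x_{j,a_j}$ is a projection of $Z_{H,m}$ for the $d\times d$ grid. Column $j$ carries $a_j$, each row carries the partial sums of one parity check, and the top row supplies the factors $x_{j,a_j}$. Hence Hypothesis~\ref{hyp} follows from any lower bounds for such polynomials, at fixed lengths $d$, whose exponent in $m$ is unbounded in $d$. A recent preprint announces lower bounds with exponent of order $\sqrt d$ for the Nisan--Wigderson polynomial, which is the case of Reed--Solomon codes \citep{nw}. We have not verified that work, and so we keep the hypothesis explicit wherever it is used.

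\section{Semantics and Relations}\label{sec:semantics}

Fix $k\ge2$ and $K=\{0,\ldots,k-1\}$. The \emph{network polynomial} of a function $f:K^n\to\R$ is
\[
N_f(z_1,\ldots,z_n)=\sum_{a\in K^n}f(a)\prod_{i=1}^n z_{i,a_i},\qquad z_i\in\R^k.
\]
Every polynomial that is linear in each block $z_i$ has this form. If $f$ is the PMF of $X_1,\ldots,X_n$, then $N_f(q_1,\ldots,q_n)=\mathbb{E}\prod_i q_{i,X_i}$, so vectors in $\R^k$ act as \emph{queries}. The unit vector $\delta_a$ asks for $X_i=a$. The threshold vector $\tau_t=\delta_0+\cdots+\delta_t$ asks for $X_i\le t$. The all-ones vector $\one$ marginalizes $X_i$.

\begin{definition}
A \emph{semantics} is a map $\varphi=(\varphi_0,\ldots,\varphi_{k-1}):\Omega\to\R^k$ whose coordinates are linearly independent functions. It represents $f$ by
\[
f^\varphi(x_1,\ldots,x_n)=N_f(\varphi(x_1),\ldots,\varphi(x_n)),
\]
and a \emph{$\varphi$-circuit} for $f$ is a PC computing $f^\varphi$. The semantics is \emph{polynomial} if $\Omega=\R^b$ and the $\varphi_a$ are polynomials with rational coefficients. In that case $\varphi$-circuits are required to be arithmetic circuits.
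\end{definition}

\begin{definition}
A \emph{relation} of $\varphi$ is a nonzero homogeneous real polynomial $h$ with $h(\varphi(x))=0$ for all $x\in\Omega$. We write $V(\varphi)\subseteq\R^k$ for the set of common zeros of all relations of $\varphi$.
\end{definition}

Thus $V(\psi)\subseteq V(\varphi)$ if and only if every relation of $\varphi$ is a relation of $\psi$. For polynomial $\varphi$, the relations of a given degree are the nonzero solutions of a linear system over $\Q$, so they are spanned by rational relations. Table~\ref{tab:example} gives examples. Semantics are fixed while $n$ grows, and hidden constants may depend on them.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Semantics & $\varphi$ & Relation\\
\midrule
Network polynomial & $(x_0,\ x_1,\ x_2)$ & none\\
Less-Than CDF polynomial & $(1,\ x_1,\ x_1x_2)$ & none\\
Generating function & $(1,\ x,\ x^2)$ & $z_0z_2-z_1^2$\\
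Interpolated PMF & $\big(\tfrac{(x-1)(x-2)}2,\ x(2-x),\ \tfrac{x(x-1)}2\big)$ & $z_0z_1+4z_0z_2+z_1z_2$\\
Interpolated CDF & $\big(1,\ \tfrac{x(3-x)}2,\ \tfrac{x(x-1)}2\big)$ & $z_0(z_1+3z_2)-(z_1+z_2)^2$\\
\bottomrule
\end{tabular}
\caption{Five semantics for ternary variables. The first two are equivalent and transform efficiently to the others. No other efficient transformation among the five exists.}
\label{tab:example}
\end{table}

\section{Transformations and Queries}\label{sec:main}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $\varphi$ and $\psi$ be polynomial semantics on $K$.
\begin{enumerate}
\item[(i)] If $V(\psi)\subseteq V(\varphi)$, then a $\varphi$-circuit of size $s$ can be transformed in polynomial time to a $\psi$-circuit of size $s\cdot\poly(n)$ for the same distribution. The depth grows by at most four.
\item[(ii)] If $V(\psi)\not\subseteq V(\varphi)$, then the following hold.
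\begin{enumerate}
\item[(a)] No polynomial time algorithm transforms $\varphi$-circuits to $\psi$-circuits unless $\FPT=\SW$.
\item[(b)] Some family of distributions has $\varphi$-circuits of constant depth and polynomial size, while its $\psi$-circuits of any fixed depth have size $n^{(\log n)^{\Omega(1)}}$.
\item[(c)] Under Hypothesis~\ref{hyp}, some family of distributions has $\varphi$-circuits of constant depth and polynomial size, but no $\psi$-circuits of polynomial size.
\end{enumerate}
\end{enumerate}
\end{theorem}

For $k=2$ no polynomial semantics has a relation, because a nonzero binary form vanishes on only finitely many lines while $\varphi_1/\varphi_0$ is not constant. Part (i) therefore contains the known binary equivalences, with a larger polynomial overhead. Individual queries obey the same criterion.

\begin{theorem}\label{thm:query}
Let $\varphi$ be a polynomial semantics, and let $\mathcal Q\subset\Q^k$ be a finite set containing a vector that is not a multiple of $\one$. Consider computing $N_f(q_1,\ldots,q_n)$ from a $\varphi$-circuit for a distribution $f$ and queries $q_i\in\mathcal Q$. If $\mathcal Q\subseteq V(\varphi)$, this reduces in polynomial time to evaluating the circuit. Otherwise it has no polynomial time algorithm unless $\FPT=\SW$, even for circuits of constant depth.
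\end{theorem}

The tractable half has a short proof, valid for any semantics. \citet{christandl} use the same argument for asymptotic tensor rank.

\begin{proposition}\label{prop:query}
Let $\varphi$ be a semantics and $\mathcal Q\subseteq V(\varphi)$ a fixed finite set. For $q_1,\ldots,q_n\in\mathcal Q$, the value $N_f(q_1,\ldots,q_n)$ is a linear combination of $\poly(n)$ values of $f^\varphi$, with points and weights that do not depend on $f$. If $\varphi$ is polynomial and $\mathcal Q$ is rational, these can be found in polynomial time.
\end{proposition}

\begin{proof}
Let $q\in\mathcal Q$ occur $d\ge1$ times. A linear functional on symmetric tensors of order $d$ is a homogeneous polynomial of degree $d$. If it vanishes on every $\varphi(x)^{\otimes d}$, then it is zero or a relation, so it vanishes on $q^{\otimes d}$. Hence $q^{\otimes d}$ lies in the span of the $\varphi(x)^{\otimes d}$. This span has dimension at most $(d+1)^{k-1}$. Substituting one such expansion for each distinct query into the multilinear function $N_f$ gives at most $(n+1)^{(k-1)|\mathcal Q|}$ terms. For polynomial $\varphi$, the points $x\in\{0,\ldots,d\deg\varphi\}^b$ already give the whole span, and the weights solve a linear system of polynomial size.
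\end{proof}

Theorem~\ref{thm:main}(i) needs more, since all $n$ queries $\psi(y_i)$ are different and symbolic. In Appendix~\ref{app:positive} we write $\psi(y)$ as a limit of multiples of $\varphi$ at algebraic functions of $y$, and then remove both the limit and the algebraic functions by interpolation.

We turn to hardness. The next lemma is the key step, and it asks nothing of the equation $g=1$ except that it fail at the origin. It was suggested by the way \citet{naslund} isolates a diagonal using terms of bounded partition rank, though the construction is different.

\begin{lemma}\label{lem:matrix}
Let $g$ be a real polynomial in $k$ variables with $g(0)=0$. There is a constant $r\ge2$ such that, for every $m$, there are matrices $E$, $A$, $B$ of sizes $m\times m$, $m\times r$, $r\times m$ with the following properties. Their entries are polynomials of degree at most $\deg g$ in blocks $u_1,\ldots,u_m$ of $k$ variables each, and
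\begin{enumerate}
\item[(i)] every entry of $E$ is affine in each block, and $E(0,\ldots,0)$ is the identity matrix;
\item[(ii)] $E=AB$ at every point with $g(u_1)=\cdots=g(u_m)=1$.
\end{enumerate}
If $g$ is rational, the matrices can be computed in time $\poly(m)$.
\end{lemma}

\begin{proof}
Take $d\ge1$ and indeterminates $t_1,\ldots,t_m$. For $i,j\in[m]$ let $M^{(d)}_{ij}$ be the coefficient of $\omega^d$ in the power series
\[
\frac{1}{1-\omega t_i}\ \prod_{l\ne j}\Big(1-\omega t_l\,\frac{i-j}{l-j}\Big).
\]
If $i=j$, the product equals one, so $M^{(d)}_{ii}=t_i^d$. If $i\ne j$, the factor with $l=i$ cancels the denominator, so $M^{(d)}_{ij}$ is multilinear and has no constant term. Let $S_{a,j}$ be the elementary symmetric polynomial of degree $a$ in the quantities $t_l/(l-j)$ with $l\ne j$. For all $i$ and $j$,
\[
M^{(d)}_{ij}=\sum_{a=0}^d t_i^{d-a}(j-i)^aS_{a,j}
=\sum_{0\le c\le a\le d}\Big(t_i^{d-a}(-i)^c\Big)\Big(\tbinom ac\, j^{a-c}S_{a,j}\Big).
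\]
In the last sum the first factor does not depend on $j$ and the second does not depend on $i$. So $M^{(d)}$ is a product of two matrices with inner dimension $\binom{d+2}2$.

Powers of linear forms span the homogeneous polynomials of each degree. We can therefore write $g=\sum_\nu c_\nu L_\nu^{d_\nu}$ with linear forms $L_\nu$ and $1\le d_\nu\le\deg g$, rationally if $g$ is rational. Let $M=\sum_\nu c_\nu M^{(d_\nu)}$, where $t_l=L_\nu(u_l)$ in the $\nu$th term. Then $M=AB$ with inner dimension $r=\sum_\nu\binom{d_\nu+2}2$. (If $g=0$, take $r=2$ and $A=B=0$.) The diagonal entries of $M$ are $g(u_1),\ldots,g(u_m)$. The other entries are affine in each block and vanish at the origin. Let $E$ be $M$ with every diagonal entry replaced by $1$. Both properties follow. The entries have constant degree, and hence $\poly(m)$ monomials.
\end{proof}

Now place a copy of $E$ on every edge of $H$. At the origin the contraction is unchanged. Where $g=1$, each edge needs only $r$ labels instead of $m$, so the contraction is a sum of $r^J$ simple products. This hides $Z_{H,m}$ inside a distribution with a small circuit. To state the result, index the table entries of $Z_{H,m}$ by $p$, and let
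\[
\widehat Z_{H,m}\big((\alpha_p,\beta_p)_p\big)=\Big(\prod_p\alpha_p\Big)\,Z_{H,m}\big((\beta_p/\alpha_p)_p\big).
\]
This polynomial is linear in each pair $(\alpha_p,\beta_p)$.

\begin{proposition}\label{prop:embed}
Let $\varphi$ be a semantics and $q\in\R^k\setminus V(\varphi)$. Let $\ell,\ell',\lambda$ be linear forms with $\ell(q)=1$ and $\lambda(\one)=0$. Suppose that $\varphi$ is polynomial, or that $\ell(\varphi(x))=0$ only when $\varphi(x)=0$. There is a constant $r\ge2$ such that for all $H$ and $m$ there is a distribution $f$ with one initial variable, $mJ$ edge variables and one variable per table entry, which satisfies the following.
\begin{enumerate}
\item[(i)] It has a $\varphi$-circuit of constant depth and size $r^J\poly(m,J)$.
\item[(ii)] For some $\eta>0$, and with $U$ the network polynomial of the uniform distribution at the same arguments,
\begin{equation}\label{eq:embed}
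N_f\big(z_0,q,\ldots,q,(z_p)_p\big)=U+\eta\,\lambda(z_0)\,\widehat Z_{H,m}\big((\ell(z_p),\ell'(z_p))_p\big).
\end{equation}
\end{enumerate}
If the table entries are instead given values in $\{0,1\}$, the same holds with the variables $z_p$ omitted and $\widehat Z_{H,m}$ replaced by the value of $Z_{H,m}$. For polynomial $\varphi$ and rational $q,\ell,\ell',\lambda$, the circuit and $\eta$ can be computed in time $r^J\poly(m,J)$.
\end{proposition}

We prove this in Appendix~\ref{app:embed} and deduce the lower bounds in Appendix~\ref{app:lower}.

\section{Finite Discrete Variables}\label{sec:finite}

In this section a set of queries is called \emph{tractable} or \emph{hard} according to the two cases of Theorem~\ref{thm:query}. Two semantics are \emph{incomparable} if Theorem~\ref{thm:main}(ii) applies in both directions. Note that if $\psi=L\varphi$ for an invertible matrix $L$, then in each degree their relations span spaces of equal dimension. Such semantics are therefore either equivalent or incomparable.

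An \emph{encoding} is an injective map $\enc:K\to\{0,1\}^b$. The multilinear PMF polynomial of the encoded variables $\enc(X_1),\ldots,\enc(X_n)$ is $f^\varphi$, where
\begin{equation}\label{eq:bits}
\varphi_a(x)=\prod_{j:\enc(a)_j=1}x_j\prod_{j:\enc(a)_j=0}(1-x_j).
\end{equation}
Their generating function, which is also their bitwise CDF polynomial \citep{cdf}, is $f^\chi$ with $\chi_a(x)=x^{\enc(a)}$. We have $\varphi(x)=\prod_j(1-x_j)\cdot\chi(x')$ with $x'_j=x_j/(1-x_j)$, so $\varphi$ and $\chi$ have the same relations. The question left open by \citet{cdf} is which encodings give access to the CDF of the original variables.

\begin{corollary}\label{cor:encoding}
Fix an encoding, and let $\varphi$ be as in \eqref{eq:bits}. If the codewords are affinely independent over $\R$, then $\varphi$-circuits transform in polynomial time to every polynomial semantics. Otherwise there is a $t$ for which computing $\mathbb{P}[X_1\le t,\ldots,X_n\le t]$ is hard, and Theorem~\ref{thm:main}(ii) applies to every polynomial semantics that takes all threshold vectors as values. In particular, CDF queries are hard for every encoding with fewer than $k-1$ bits.
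\end{corollary}

\begin{proof}
If the codewords are affinely independent, then distinct monomials of the same degree in $\chi_0,\ldots,\chi_{k-1}$ are distinct monomials in $x$. So there is no relation.

Otherwise there is a nonzero integer vector $\gamma$ with $\sum_a\gamma_a=0$ and $\sum_a\gamma_a\enc(a)=0$. Then
\[
h(z)=\prod_{\gamma_a>0}z_a^{\gamma_a}-\prod_{\gamma_a<0}z_a^{-\gamma_a}
\]
is a relation. Let $t+1$ be the largest index at which $\gamma$ is nonzero. Since $\gamma$ has at least two nonzero entries, $0\le t\le k-2$. At $\tau_t$ one of the two monomials is zero and the other is one. Hence $\tau_t\notin V(\varphi)$, and $\tau_t$ is not a multiple of $\one$. Apply Theorem~\ref{thm:query} with $\mathcal Q=\{\tau_t\}$, and Theorem~\ref{thm:main}. Finally, $k$ affinely independent points need dimension at least $k-1$.
\end{proof}

Relations of high degree are unavoidable in this argument. The codewords $000,100,010,001,111$ satisfy $z_0^2z_4=z_1z_2z_3$ but no quadratic relation. More generally, take the columns of a parity check matrix of a binary BCH code with distance greater than $2d$. They form an encoding with $O(d\log k)$ bits and no relation of degree at most $d$, since a primitive $\gamma$ of that degree would reduce modulo two to a nonzero word of the BCH code of weight at most $2d$.

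Short encodings become useful again if the circuit computes the CDF directly. Let $k=2^b$ and let $\enc$ be a bijection. There is a unique multilinear polynomial whose value at $(\enc(t_1),\ldots,\enc(t_n))$ is $\mathbb{P}[X_1\le t_1,\ldots,X_n\le t_n]$. It is $f^\psi$ with $\psi_a=\sum_{t\ge a}\varphi_t$. Recall that $\enc$ is a \emph{Gray code} if consecutive codewords differ in exactly one bit.

\begin{corollary}\label{cor:gray}
For $\psi$-circuits, the set of all queries $X_i=a$ and $X_i\le t$ is tractable if $\enc$ is a Gray code, and hard otherwise. For $b\ge2$ and any bijective encoding, the PMF semantics $\varphi$ and the CDF semantics $\psi$ are incomparable.
\end{corollary}

\begin{proof}
Identify $\R^k$ with $(\R^2)^{\otimes b}$ through $\enc$. Then $\varphi(x)=\bigotimes_j(1-x_j,x_j)$. So $V(\varphi)$ contains all product tensors, and the $2\times2$ minors of all flattenings are relations. We have $\psi=L\varphi$ with $L\delta_t=\tau_t$, and hence $V(\psi)=LV(\varphi)$. All $\tau_t$, including $\delta_0=\tau_0$, lie in $V(\psi)$. For $a\ge1$ we have $\delta_a=L(\delta_a-\delta_{a-1})$. If $\enc(a)$ and $\enc(a-1)$ differ in one bit, then $\delta_a-\delta_{a-1}$ is a product tensor. Otherwise its flattening along a differing bit has rank two. This proves the first claim. For $b\ge2$ we have $b<k-1$, so Corollary~\ref{cor:encoding} gives $V(\psi)\not\subseteq V(\varphi)$.
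\end{proof}

One can also avoid bits, and represent the PMF or CDF by its interpolating polynomial of degree less than $k$ in each variable, as in Table~\ref{tab:example}.

\begin{corollary}
For every $k\ge3$, the interpolated PMF, the interpolated CDF and the generating function are pairwise incomparable.
\end{corollary}

\begin{proof}
The three semantics are bases of the same space of polynomials, so it suffices to find one failed inclusion for each pair. The interpolated PMF takes the value $\delta_1$, and the interpolated CDF takes the value $\tau_1$. Both vectors violate the relation $z_0z_2-z_1^2$ of the generating function. The Lagrange basis satisfies $\sum_a a^j\varphi_a(x)=x^j$ for $j<k$. So the interpolated PMF has the relation $(\sum_az_a)(\sum_aa^2z_a)-(\sum_aaz_a)^2$, which $\tau_1$ violates.
\end{proof}

\section{Continuous Variables}\label{sec:continuous}

Let $\mu$ be a $\sigma$-finite measure on $\R$. It may be Lebesgue measure, counting measure on the integers, or a sum of the two, so infinite discrete and mixed variables are included. Fix probability densities $\varphi_0,\ldots,\varphi_{k-1}:\R\to\R^{\ge0}$ that are linearly independent in $L^1(\mu)$, and let $\psi_a(t)=\int_{(-\infty,t]}\varphi_a\,d\mu$. For a distribution $f$ on $K^n$, the function $f^\varphi$ is a joint density and $f^\psi$ is its CDF. A smooth and decomposable PC with leaves $\varphi_a$ computes a function of the form $f^\varphi$, and replacing each $\varphi_a$ by $\psi_a$ gives $f^\psi$ \citep{cdf}. We now allow any PC, with any leaves, that computes $f^\varphi$ at every point.

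\begin{theorem}\label{thm:continuous}
In this setting the following hold.
\begin{enumerate}
\item[(i)] If $\varphi$ has no relation, then whenever the density has a PC of size $s$, the CDF has a PC of size $s\cdot\poly(n)$.
\item[(ii)] If $\psi(t)\in V(\varphi)$ for all $t$ in a fixed finite set $T$, then each value of the CDF on $T^n$ is a linear combination, independent of $f$, of $\poly(n)$ values of the density.
\item[(iii)] Suppose that $\psi(t)\notin V(\varphi)$ for some $t$, and that the vectors $\psi(t)$ span infinitely many distinct lines. Then conclusions (b) and (c) of Theorem~\ref{thm:main}(ii) hold, whatever leaves the CDF circuit uses.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The condition on lines always holds for Lebesgue measure, since the direction of $\psi(t)$ is then continuous and not constant on the interval where $\psi(t)\neq0$.

As an example, take unit-variance Gaussians with distinct means $c_0,\ldots,c_{k-1}$. Up to a common factor and nonzero constants, $\varphi_a(x)$ is $e^{c_ax}$. Exponentials with distinct exponents are linearly independent, so (i) applies if the means are affinely independent over $\Q$. Otherwise an integer dependence $\gamma$ makes $\prod_a\varphi_a^{\gamma_a}$ constant, which gives a binomial relation. The CDFs violate it, because $\sum_a\gamma_a\log\psi_a(t)$ is not constant. Indeed, this sum tends to zero as $t\to\infty$, and it is eventually nonzero because the term with the largest mean among those with $\gamma_a\ne0$ dominates. Thus (i) applies to the means $0,1,\sqrt2$, while (iii) applies to any three distinct rational means.

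Part (iii) also covers Poisson leaves with rates $1,2,4$. These satisfy $\varphi_0\varphi_2=e^{-1}\varphi_1^2$, whereas $\psi(t)$ tends to $\one$. It covers a point mass together with a Gaussian as well, since these have the relation $z_0z_1$. So without structural assumptions, a small density circuit does not in general give a small CDF circuit for infinite discrete or mixed variables.

\section{Conclusion}

We asked when the function that a PC computes can be exchanged for another, and found that the answer depends only on the equations satisfied by the basis functions of a single variable. A polynomial semantics reaches efficiently those semantics and queries that satisfy its relations, and no others. This explains why all binary semantics coincide, shows that PMF circuits need essentially one bit per state to support CDF queries, and identifies Gray-coded CDFs as a short alternative. The same criterion applies to densities.

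Our hard distributions use negative weights and are very close to uniform, so we leave open the corresponding questions for approximate inference. We also leave open whether every violated relation yields $\#\mathsf{P}$-hardness, and whether Theorem~\ref{thm:continuous}(ii) extends from finite grids to all of $\R^n$.

\appendix

\section{Proofs}

We use interpolation in the following form. Consider Laurent polynomials in a constant number of variables, with exponents between $-D$ and $D$. Any linear functional on them is a linear combination of evaluations at the $\poly(D)$ points with coordinates in $\{1,\ldots,2D+1\}$. The weights solve a Vandermonde system. In particular, if a circuit computes a polynomial of degree at most $D$, then we can extract its terms up to any given degree by scaling all variables by one auxiliary variable. This uses $\poly(D)$ copies of the circuit and adds a constant to the depth.

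\subsection{Preserved relations}\label{app:positive}

We recall the curve selection lemma that underlies the theory of border rank \citep[Section~20.6]{bcs}.

\begin{fact}\label{fact:curve}
Let $\F$ be algebraically closed and $\Phi:\F^a\to\F^k$ a polynomial map. If $q$ lies in the Zariski closure of the image of $\Phi$, then there is a vector of Laurent series $\xi\in\F((\varepsilon))^a$ with $\Phi(\xi)=q+O(\varepsilon)$.
\end{fact}

The proof below combines this with interpolation in $\varepsilon$, as in \citet{bini}, and truncation of power series, as in \citet{strassen}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\varphi$ and $\psi$ have domains $\R^b$ and $\R^c$. Let $y$ be a tuple of $c$ indeterminates, and let $\F$ be the algebraic closure of $\Q(y)$. Consider the map $\Phi(\beta,\xi)=\beta\varphi(\xi)$ from $\F^{1+b}$ to $\F^k$. If a polynomial vanishes on its image, then each homogeneous part vanishes on $\varphi(\F^b)$, and so is an $\F$-linear combination of rational relations of $\varphi$. By assumption these vanish at $\psi(y)$. Fact~\ref{fact:curve} therefore gives Laurent series $\beta,\xi$ with
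\begin{equation}\label{eq:limit}
\beta\,\varphi(\xi)=\psi(y)+O(\varepsilon).
\end{equation}
Dropping terms of sufficiently high order preserves \eqref{eq:limit}. So we may assume that $\beta$ and $\xi$ are Laurent polynomials.

Their finitely many coefficients are polynomials over $\Q(y)$ in a single algebraic element $\gamma$. Let $P(y,Y)$ be its monic minimal polynomial. Choose a rational point at which the discriminant of $P$ and all denominators involved are nonzero, and translate $y$ so that this point is the origin. Let $\theta\in\C$ be a root of $P(0,Y)$. It is a simple root, so it lifts to a power series $\Gamma\in\Q(\theta)[[y]]$ with $P(y,\Gamma)=0$. Sending $\gamma$ to $\Gamma$ is a field embedding that fixes $\Q(y)$. Hence \eqref{eq:limit} holds for Laurent polynomials $\beta(y,\varepsilon)$ and $\xi(y,\varepsilon)$ with coefficients in $\Q(\theta)[[y]]$. None of these choices depends on $n$ or $f$.

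Both sides of the identity that we want are linear in $f$, so we may assume that $f$ is rational. Since $N_f$ is linear in each block,
\begin{equation}\label{eq:limit2}
\prod_{i=1}^n\beta(y_i,\varepsilon)\cdot f^\varphi\big(\xi(y_1,\varepsilon),\ldots,\xi(y_n,\varepsilon)\big)=f^\psi(y_1,\ldots,y_n)+O(\varepsilon).
\end{equation}
The degree of $f^\psi$ is at most $D=n\deg\psi$. Truncate the power series in $\beta$ and $\xi$ after degree $D$. This does not change the terms of degree at most $D$ in \eqref{eq:limit2}. Write the remaining coefficients as rational polynomials in $\theta$ of degree less than $[\Q(\theta):\Q]$, and replace $\theta$ by an indeterminate $\vartheta$. Finally replace every $y_i$ by $\omega y_i$.

The left side of \eqref{eq:limit2} becomes a Laurent polynomial $G$ in $\varepsilon,\omega,\vartheta$ whose coefficients are rational polynomials in $y_1,\ldots,y_n$. Its exponents have absolute value $O(n^2)$, because $f^\varphi$ has degree $O(n)$. Fix a $\Q$-linear map $\pi:\Q(\theta)\to\Q$ with $\pi(1)=1$. Let $\Lambda$ send $\varepsilon^i\omega^j\vartheta^l$ to $\pi(\theta^l)$ if $i=0$ and $j\le D$, and to zero otherwise. Then $\Lambda(G)=f^\psi$. Interpolation now gives
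\[
f^\psi(y_1,\ldots,y_n)=\sum_{\nu=1}^{\poly(n)}\alpha_\nu\prod_{i=1}^n\beta_\nu(y_i)\cdot f^\varphi\big(\xi_\nu(y_1),\ldots,\xi_\nu(y_n)\big).
\]
Here the $\alpha_\nu$ are rational numbers, and $\beta_\nu$ and the entries of $\xi_\nu$ are rational polynomials of degree at most $D$ in $c$ variables. None of them depends on $f$. Writing these polynomials as sums of monomials gives the stated size and depth.

It remains to check that the truncated series can be computed in polynomial time. Clear the denominators of $P$. Since $\theta$ is a simple root, $\zeta=\Gamma-\theta$ satisfies $\zeta=R(y,\zeta)$ for a fixed polynomial $R$ over $\Q(\theta)$, each monomial of which is divisible by a coordinate of $y$ or by $\zeta^2$. This determines $\zeta$ degree by degree. Unfolding the equation writes each coefficient of degree $d$ as a sum of $2^{O(d)}$ products of at most $2d$ coefficients of $R$, so it has $O(d)$ bits. The same bound holds for the expansions of the fixed rational functions involved. There are $\poly(n)$ coefficients in total.
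\end{proof}

\subsection{Embedding a contraction}\label{app:embed}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Choose a relation $h$ with $h(q)\ne0$, and take it rational if $\varphi$ is polynomial. Put
\[
u(z)=\frac{z}{\ell(z)}-q,\qquad g(u)=1-\frac{h(q+u)}{h(q)}.
\]
Then $u(q)=0$ and $g(0)=0$. Since $h$ is homogeneous, $g(u(\varphi(x)))=1$ whenever $\ell(\varphi(x))\ne0$. Apply Lemma~\ref{lem:matrix} to $g$. Orient the edges of $H$, and give each edge $e$ its own copy $E_e,A_e,B_e$ of the matrices, in blocks $u_{e,1},\ldots,u_{e,m}$. Define
\[
T(u,w)=\sum_{\sigma,\sigma'\in[m]^J}\ \prod_eE_e(\sigma_e,\sigma'_e)\prod_vw_v(\sigma,\sigma'),
\]
where $w_v$ reads $\sigma_e$ on edges leaving $v$ and $\sigma'_e$ on edges entering $v$. Each block $u_{e,i}$ and each table entry occurs in at most one factor of each term, so $T$ is affine in each of them. Moreover $T(0,w)=Z_{H,m}(w)$.

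If every $g(u_{e,i})$ equals one, then $E_e=A_eB_e$ for all $e$, and so $T$ agrees with
\[
\widetilde T(u,w)=\sum_{\rho\in[r]^J}\ \prod_v\bigg(\sum w_v(\sigma,\sigma')\prod_{e\text{ leaving }v}A_e(\sigma_e,\rho_e)\prod_{e\text{ entering }v}B_e(\rho_e,\sigma'_e)\bigg).
\]
The inner sum runs over the at most $m^4$ labelings read by $v$. Thus $\widetilde T$ has degree $O(J)$ and a circuit of constant depth and size $r^J\poly(m,J)$.

Next we homogenize. Introduce blocks $z_{e,i}$ and $z_p$ in $\R^k$, and let
\[
S(z)=\prod_{e,i}\ell(z_{e,i})\prod_p\ell(z_p)\cdot T\Big(\big(u(z_{e,i})\big)_{e,i},\ \big(\ell'(z_p)/\ell(z_p)\big)_p\Big).
\]
This is a polynomial that is linear in each block. Setting every $z_{e,i}=q$ gives $\widehat Z_{H,m}((\ell(z_p),\ell'(z_p))_p)$. Let $n$ be the number of blocks including a further block $z_0$, index the blocks by $i$, and define $f$ by
\[
N_f=\prod_{i}\frac{z_{i,0}+\cdots+z_{i,k-1}}k+\eta\,\lambda(z_0)\,S.
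\]
The values of $f$ sum to one because $\lambda(\one)=0$. The polynomial $S$ is a sum of $m^{2J}$ products, each consisting of $J$ homogenized entries of $E$ and at most $n$ linear forms. The sum of the absolute values of the coefficients is submultiplicative, so the coefficients of $\lambda(z_0)S$ are bounded by an explicit number $2^{\poly(m,J)}$. Taking $\eta=2^{-\poly(m,J)}$ small enough makes $f$ nonnegative. This proves (ii).

For (i) it suffices to compute $S$ with each block $z_i$ replaced by $\varphi(x_i)$. Wherever all the values $\ell(\varphi(x_i))$ are nonzero, we may replace $T$ by $\widetilde T$ in the definition of $S$. There are two cases.

Suppose that $\ell(\varphi(x))=0$ only when $\varphi(x)=0$. Use as leaves the function $\ell(\varphi(x))$, the coordinates of $u(\varphi(x))$, and $\ell'(\varphi(x))/\ell(\varphi(x))$, defining them to be zero when $\varphi(x)=0$. If some $\varphi(x_i)$ is zero, then both $S$ and the circuit vanish. Hence the circuit is correct everywhere.

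Suppose that $\varphi$ is polynomial. By linear independence, $\ell(\varphi(x^\circ))\ne0$ at some rational point $x^\circ$. Let $D=n\deg\varphi$. In the circuit obtained from $\widetilde T$, replace each $1/\ell(\varphi(x_i))$ by its Taylor polynomial of degree $D$ at $x^\circ$. The result computes a polynomial of degree $\poly(m,J)$. It agrees with the desired polynomial in all terms of degree at most $D$ in the differences $x_i-x^\circ$, and the desired polynomial has no other terms. Extracting these terms by interpolation gives an arithmetic circuit of constant depth and size $r^J\poly(m,J)$.

If the table entries are given numbers, omit the blocks $z_p$ throughout. For rational data, every step is explicit and uses numbers with $\poly(m,J)$ bits.
\end{proof}

\subsection{Violated relations}\label{app:lower}

We first prove the statements about running time.

\begin{proof}[Proof of Theorem~\ref{thm:query} and Theorem~\ref{thm:main}(ii)(a)]
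The tractable case of Theorem~\ref{thm:query} is Proposition~\ref{prop:query}. For the other case, take $q\in\mathcal Q\setminus V(\varphi)$, and take $q'\in\mathcal Q$ that is not a multiple of $\one$. Choose rational forms with $\ell(q)=1$, $\lambda(\one)=0$ and $\lambda(q')=1$. Given a graph on $[m]$ and an integer $j\ge2$, apply Proposition~\ref{prop:embed} to the grid tables of Section~\ref{sec:background}. In time $r^{O(j^2)}\poly(m)$ we obtain a $\varphi$-circuit of constant depth for a distribution $f$ with
\[
N_f(q',q,\ldots,q)=U+\eta\cdot j!\cdot\#\{j\text{-cliques}\}.
\]
The numbers $U$ and $\eta$ are known. A polynomial time algorithm for this query would therefore count $j$-cliques in time $r^{O(j^2)}\poly(m)$, giving $\FPT=\SW$.

Now suppose that $V(\psi)\not\subseteq V(\varphi)$. Since rational points are dense, there are rational $y^*$ and $y'$ such that $q=\psi(y^*)$ is outside $V(\varphi)$ and $q'=\psi(y')$ is not a multiple of $\one$. A $\psi$-circuit for the same $f$ has value $N_f(q',q,\ldots,q)$ at $(y',y^*,\ldots,y^*)$. Its intermediate values may be too long to write down. We therefore evaluate it modulo a prime power exceeding $m^j$, using the smallest prime that divides no denominator in the circuit, the point or $U$. Since $1/\eta$ is an integer, this determines the number of cliques. So a polynomial time transformation also gives $\FPT=\SW$.
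\end{proof}

For the statements about size we show that, in the absence of relations, the choice of leaves gives no advantage.

\begin{lemma}\label{lem:lift}
Let $\chi:\Omega\to\R^a$ have no relation, where $a$ is constant, and let $S$ be a real polynomial that is linear in each of $n$ blocks of $a$ variables. Suppose that a PC of size $s$, with arbitrary leaves, computes $S(\chi(x_1),\ldots,\chi(x_n))$. Then $S$ has a real arithmetic circuit of size $s\cdot\poly(n)$. If the PC has depth $\Delta$, then $S$ also has a complex arithmetic circuit of depth $\Delta+O(1)$ and size $(sn)^{O(\Delta)}$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the vector of all leaf functions of the PC, regarded as functions on $\Omega$. Let $C(\kappa_1,\ldots,\kappa_n)$ be the polynomial that the PC computes in its leaves. Let $W$ be the complex Zariski closure of
\[
\{(\beta\chi(x),\ \beta,\ \kappa(x)) : x\in\Omega,\ \beta\in\C\}.
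\]
The identity
\[
S(z_1,\ldots,z_n)=\beta_1\cdots\beta_n\,C(\kappa_1,\ldots,\kappa_n)
\]
holds when each triple $(z_i,\beta_i,\kappa_i)$ lies in this set. Hence it holds on $W^n$.

If a complex polynomial vanishes at all points $\beta\chi(x)$, then the real and imaginary parts of its homogeneous components vanish on $\chi(\Omega)$, so it is zero. The projection of $W$ to $\C^a$ is therefore dominant, and so is its restriction to some irreducible component. In characteristic zero this restriction is a submersion at some smooth point. It thus has a holomorphic section $z\mapsto(z,\beta(z),\kappa(z))$ near some $z^\circ\in\C^a$. Substituting the section into the identity expresses $S$ near $(z^\circ,\ldots,z^\circ)$.

Replace $\beta$ and $\kappa$ by their Taylor polynomials of degree $n$ at $z^\circ$, each of which has $O(n^a)$ monomials. Since $S$ has degree $n$, it is the sum of the terms of degree at most $n$, in the differences $z_i-z^\circ$, of the resulting polynomial. Computing homogeneous parts node by node extracts these terms at the cost of a factor $O(n^2)$. Keeping real and imaginary parts separately costs a constant factor. If the depth is $\Delta$, the resulting polynomial has degree at most $ns^\Delta+n^2$, and we extract the terms by interpolation instead.
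\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)(b,c) and Theorem~\ref{thm:continuous}]
Theorem~\ref{thm:continuous}(i) follows by applying Lemma~\ref{lem:lift} to obtain a circuit for $N_f$, and then substituting $\psi(t_i)$ for $z_i$. Theorem~\ref{thm:continuous}(ii) is Proposition~\ref{prop:query}. We prove the remaining statements together.

Choose $y^*$ with $q=\psi(y^*)\notin V(\varphi)$, and choose $y'$ such that $\psi(y')$ is not a multiple of $\one$. Take $\lambda$ with $\lambda(\one)=0$ and $\lambda(\psi(y'))=1$. We choose $\ell$ and $\ell'$ so that Proposition~\ref{prop:embed} applies and $\ell'(\psi(y))/\ell(\psi(y))$ takes infinitely many values.
\begin{itemize}
\item For polynomial semantics, take any $\ell$ with $\ell(q)=1$ and any $\ell'$ independent of $\ell$. The ratio is then a nonconstant rational function.
\item For densities, $q$ is nonnegative and nonzero, so we may take $\ell(z)=\sum_az_a/\sum_aq_a$. This form vanishes on a nonnegative vector only if the vector is zero. By the assumption on lines, some coordinate of $\psi(y)/\ell(\psi(y))$ takes infinitely many values. Let $\ell'$ be that coordinate.
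\end{itemize}
In both cases $\chi=(\ell\circ\psi,\ \ell'\circ\psi)$ has no relation, since a nonzero binary form vanishes on only finitely many lines.

Let $f$ be the distribution that Proposition~\ref{prop:embed} gives for $H$ and $m$. Its number of variables satisfies $m\le n\le\poly(m,J)$. Suppose that a PC of size $s'$ computes $f^\psi$. Fix the initial variable to $y'$ and the edge variables to $y^*$. Then subtract $U$, which is a multiple of a product of univariate functions, and divide by $\eta$. By \eqref{eq:embed}, we obtain a PC of size $O(s'+n)$ computing $\widehat Z_{H,m}((\chi(y_p))_p)$. Lemma~\ref{lem:lift} gives a circuit for $\widehat Z_{H,m}$, and setting every $\alpha_p=1$ gives a circuit for $Z_{H,m}$. Its size is $s'\cdot\poly(n)$. If the PC has constant depth, we may instead obtain constant depth and size $\poly(s',n)$.

For (b), let $H$ be the path with $\lfloor(\log m)/100\rfloor$ vertices. Then $r^J\le\poly(m)$, so $f$ has a $\varphi$-circuit of constant depth and size $\poly(n)$. By Fact~\ref{fact:lst}, any PC of fixed depth computing $f^\psi$ has size $m^{(\log m)^{\Omega(1)}}=n^{(\log n)^{\Omega(1)}}$.

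For (c), for each integer $c$ take a graph $H$ from Hypothesis~\ref{hyp}, and take $m\ge\max(r^J,c)$ such that $Z_{H,m}$ needs size greater than $m^c$. The corresponding distributions have $\varphi$-circuits of constant depth and size $\poly(n)$, with an exponent that does not depend on $c$. Any PC computing $f^\psi$ has size at least $m^{c-O(1)}$, which is not polynomially bounded in $n$ as $c$ grows.
\end{proof}

\end{document}
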